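# When Are Semi-Threshold Policies Optimal for Status Updating over I.I.D. Fading Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between Age of Information (AoI) and average power for a lossless first-come-first-served buffer with Bernoulli arrivals. The buffer is served at an adaptive rate, with convex power costs, over an i.i.d. finite-state fading channel without outage. Wang and Chen approximated the optimum by semi-threshold policies, which must transmit once the AoI reaches an order $M$, by letting $M\to\infty$. For every power budget above the minimum needed for stability, we prove that a finite order attains the optimum if and only if $\beta^*\kappa_1\le 1$. Here $\beta^*$ is the magnitude of the left slope of the tradeoff curve and $\kappa_1$ is an explicit constant. If the inequality is strict, an order linear in $\beta^*$ suffices, and with at least two channel states a linear order is also necessary. If it fails, the loss at order $M$ is $\rho^{M+o(M)}$ for an explicit $\rho\in(0,1)$. In all cases a finite linear program gives the exact optimum. The results hold for the schedulers of Wang and Chen, which see only the oldest packets, and also for arbitrary causal schedulers. On suitable channels near the minimum power, the first class loses an arbitrarily large factor against the second.

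**Index Terms.** Age of information, AoI-power tradeoff, semi-threshold policy, constrained Markov decision process, linear programming.

## I. Introduction

Remote monitoring needs fresh information, and the AoI [2] is the usual measure of freshness. On a fading link, a transmitter saves power by waiting for a good channel, while the information at the receiver grows old. The resulting control problem has infinitely many states. Earlier work deals with this in two ways.

One line of work proves that finitely many states suffice. Tang *et al.* [3] did so for power-constrained sensors that generate updates at will, where the optimal policy has finite age thresholds. İnan, Inovan and Telatar [4] proved that a finite memory is exactly optimal in an age-distortion problem, and they bounded it linearly in the tradeoff parameter. In both models old packets may be discarded.

The other line truncates the state space and controls the error. Hsu, Modiano and Duan [5] used finite-state approximations for broadcast scheduling. Luo and Pappas [6] obtained exponentially small truncation errors in remote estimation. Zanni, Assaad and Soleymani [7] gave a geometric error bound for a discounted AoI problem.

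The closest work is that of Wang and Chen [1], whose model we use. Every packet must be delivered in First-Come-First-Served (FCFS) order, so a transmission need not reduce the AoI. Their main theorem [1, Theorem 6] states that the AoI and power of a stationary policy, when finite, are approximated by semi-threshold policies of large order. It gives no rate of convergence. It also does not decide whether a finite order is exactly optimal, although the abstract of [1] asserts this. Their algorithm increases the order until two successive values are close. We know of no later work that settles these questions.

Our contributions, for every budget above the minimum stabilizing power, are as follows.

- We give a necessary and sufficient condition for a semi-threshold policy to be optimal (Theorem 2). It always holds if at most one packet can be sent per slot, and it can fail otherwise. When it holds strictly, we give upper and lower bounds on the least optimal order that are linear in the slope of the tradeoff. When it fails, we find the exact exponent of the loss.
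- We give a finite Linear Program (LP) for the exact optimum, with an explicit size bound and a stopping rule that certifies optimality (Theorem 1). It is valid even when no semi-threshold policy is optimal.
- We prove both theorems for the information pattern of [1] and for deeper ones, up to the whole buffer. We also construct channels on which any fixed depth loses a prescribed factor near the minimum power (Theorem 3).

Section II presents the model, and Section III derives properties of optimal decisions. Section IV states the theorems, Section V works out an example, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Time is slotted. At the start of each slot one packet arrives with probability $\lambda\in(0,1)$, and otherwise none arrives. The channel state $c[n]$ equals $\omega\in\{1,\dots,W\}$ with probability $\alpha_\omega>0$. All arrivals and channel states are independent.

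Let $q[n]$ be the queue length after the arrival. The scheduler sees $c[n]$ and sends the oldest $s[n]\le\min\{q[n],S\}$ packets at power $P_{c[n],s[n]}$. We assume that $P_{\omega,0}=0$, that $P_{\omega,s}$ is increasing and convex in $s$, and that $P_{1,s}>\dots>P_{W,s}$ for $s\ge1$. Every rate is available in every channel state, and transmissions do not fail. We write
$$\bar P_s=\sum_\omega\alpha_\omega P_{\omega,s},\qquad P_{\max}=P_{1,S}.$$

Let $A_1>\dots>A_q\ge0$ be the ages of the waiting packets. The receiver-AoI $A_r$, also written $A_0$, is the age of the last delivered packet. Then
$$A_r[n+1]=A_{s[n]}[n]+1,\qquad q[n]\le A_r[n].\tag{1}$$
The *gap* of the $i$th packet is $A_{i-1}-A_i$. The age of the newest packet generated so far is $Z=A_q$. A slot is a *renewal* if a packet of age $0$ is delivered in it, and the system starts with a renewal in slot $0$. The process $Z[n]$ does not depend on the policy. It satisfies $\Pr\{Z[n]\ge z\}\le(1-\lambda)^z$ and $\mathbb E Z[n]\to1/\lambda-1$.

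**Definition 1:** For a depth $K\in\{S,S+1,\dots,\infty\}$, the system-AoI-vector is $\mathcal T=(A_r,A_1,\dots,A_{\min\{q,K\}})$. A policy chooses $s[n]$, possibly at random, from its past actions and the past and present values of $\mathcal T$ and $c$. It is stationary if it is a fixed randomized function of the present values.

The model of [1] has $K=S$, while $K=\infty$ allows every causal policy. The depth is arbitrary but fixed until Section IV-C.

If $K$ packets are visible, the arrivals after the birth of the $K$th have not been inspected. Given the observed history, they are still i.i.d. Bernoulli. Hence $\mathcal T$ is the state of a countable Markov decision process in which each state has finitely many successors.

For a policy $F$, let
$$A_F=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E A_r[i],\qquad P_F=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E P_{c[i],s[i]}.\tag{2}$$
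The optimal tradeoff is $A^*(P_c)=\inf\{A_F:P_F\le P_c\}$. The minimum stabilizing power is
$$P_0=\min\Big\{\sum_{\omega,s}\alpha_\omega f_{\omega,s}P_{\omega,s}:\ \sum_{\omega,s}\alpha_\omega f_{\omega,s}\,s\ge\lambda\Big\},\tag{3}$$
where each $f_{\omega,\cdot}$ is a distribution on $\{0,\dots,S\}$. If $A_F<\infty$, then $\mathbb E q[n]$ is bounded along a subsequence. The throughput tends to $\lambda$ along it, so $P_F\ge P_0$. We consider budgets $P_c>P_0$.

## III. Scheduling Policies and Their Regret

**Definition 2** (following [1]): A policy is semi-threshold of order at most $M$ if it sends at least one packet whenever $q\ge1$ and $A_r\ge M$. We write $A^*_M(P_c)$ for the infimum of $A_F$ over the stationary policies of this kind with $P_F\le P_c$.

We charge a price $\beta\ge0$ for power. The first part of the next lemma follows the standard vanishing-discount method [8]. The three comparisons are specific to this queue.

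**Lemma 1:** For each $\beta\ge0$ there are constants $g(\beta)$, $C$ and a function $H$ with $0\le H(\mathcal T,s)\le CA_r^2$, vanishing at renewals, such that
$$g(\beta)+H(\mathcal T,s)=\mathbb E\Big[A_r'+\min_{s'}\{\beta P_{\omega',s'}+H(\mathcal T',s')\}\,\Big|\,\mathcal T,s\Big].\tag{4}$$
Here primes refer to the next slot. Every policy satisfies $A_F+\beta P_F\ge g(\beta)$. Moreover,
$$H(\mathcal T,s)-H(\mathcal T,t)\ge A_s-A_t\quad\text{if }0\le s<t\le\min\{q,S\},\tag{5}$$
$$H(\mathcal T,0)-H(\mathcal T,S)\ge\lambda(A_r+1)\quad\text{if }q\ge S.\tag{6}$$
If the buffer holds a single packet, of age $0$, then
$$H(\mathcal T,0)-H(\mathcal T,1)\le A_r+\frac{\lambda}{1-\lambda}+\beta\big((1-\lambda)\bar P_1+\lambda P_{1,1}\big).\tag{7}$$

*Proof:* See Appendix A. ∎

The *regret* of a decision is
$$r(\mathcal T,\omega,s)=\beta P_{\omega,s}+H(\mathcal T,s)-\min_{t}\{\beta P_{\omega,t}+H(\mathcal T,t)\}\ge0.$$
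If $\sup_n\mathbb E A_r[n]^2<\infty$, summing (4) over time gives
$$\frac1n\sum_{i=1}^n\mathbb E\big[A_r[i]+\beta P_{c[i],s[i]}\big]=g(\beta)+\frac1n\sum_{i=1}^n\mathbb E\,r(\mathcal T[i],c[i],s[i])+o(1).\tag{8}$$

For a positive integer $N$, consider two rules.

- **(R1)** If $q\ge S$ and $A_r\ge N$, then $s\ge1$.
- **(R2)** The rate satisfies $A_s-A_{\min\{q,S\}}<N$.

If $N>\beta P_{\max}/\lambda$, then by (5) and (6) any violation of either rule has regret at least $r_0=\min\{\lambda,1-\lambda\}$. The rules have two immediate consequences.

- **(O1)** If fewer than $S$ packets remain after slot $n$ and $Z[n]\ge N$, then the slot of the next arrival is a renewal. Indeed, that slot has $q\le S$ and its last gap exceeds $N$, so (R2) forces $s=q$.
- **(O2)** If $q[n]\le B$ and the next $N+B$ slots have no arrival, then the hypothesis of (O1) holds in slot $n+N+B$. This follows from (R1), because $A_r\ge Z\ge N$ in the last $B+1$ of these slots.

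**Lemma 2:**

1. Under (R1) and (R2), if $A_r[n+1]>2N$, then $q[n]<S$ and $A_r[n+1]\le N+Z[n]$.
2. Under a semi-threshold policy of order at most $M$, if $A_r[n+1]>M$, then $q[n]=0$ and $A_r[n+1]=Z[n]+1$.

In particular, (8) holds for both kinds of policy.

*Proof:* We use induction on $n$, starting from $A_r[1]=1$.

For part 1, suppose that $A_r[n+1]>2N$ and $q[n]\ge S$. By (R1) a packet is sent, so $A_r[n]\ge A_r[n+1]>2N$. By induction, $q[n-1]<S$ and $Z[n-1]>N$. A packet therefore arrived in slot $n$, and (O1) gives $A_r[n+1]=1$, a contradiction. Thus $q[n]<S$, and (R2) gives the stated bound.

For part 2, suppose that $A_r[n+1]>M$ and $q[n]\ge1$. A packet is sent, so $A_r[n]>M$, and by induction $q[n-1]=0$. The packet sent then has age $0$, which again gives $A_r[n+1]=1$. ∎

The rules do not force a transmission when a few closely spaced packets wait through a long period without arrivals. That situation is governed by the constants
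$$\kappa_\omega=P_{\omega,1}-\lambda(\bar P_2-\bar P_1)-(1-\lambda)\sum_{v=1}^W\alpha_v\min\{P_{v,1},P_{\omega,1}\}\qquad(S\ge2).\tag{9}$$
The largest of them is
$$\kappa_1=P_{1,1}-\lambda(\bar P_2-\bar P_1)-(1-\lambda)\bar P_1.$$
For $S=1$ we set every $\kappa_\omega=0$.

**Lemma 3:** Let $S\ge2$ and $N>\beta P_{\max}/\lambda$.

1. In states with $1\le q<S$ and $Z\ge N$, the regret depends only on the gaps, the channel and the rate. Idling has positive regret if $\beta\kappa_\omega<1$. Some positive rate has zero regret if $\beta\kappa_\omega\le1$.
2. There is an $r_1>0$ with the following property. If the buffer holds a single packet, of gap $1$ and of any age, then sending it in a channel with $\beta\kappa_\omega>1$ has regret at least $r_1$.

*Proof:* See Appendix B. ∎

## IV. The Exact Tradeoff between AoI and Average Power

### A. A Finite Linear Program

To *lower* a state with $q<S$ and $Z>N$ means to subtract $Z-N$ from all of its ages. Lowering leaves other states unchanged.

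Let $\mathbb S_N$ be the set of states that have $A_r\le2N$ and are unchanged by lowering. Let $\tilde p(\mathcal T'|\mathcal T,s)$ be the true transition law followed by lowering. Under (R1) and (R2) this law maps $\mathbb S_N$ into itself. Indeed, the next AoI is at most $\max\{A_r,N\}$ if $q\ge S$, and at most $Z+N$ if $q<S$.

As the cost we use $D(\mathcal T,s)=A_s-\mathbb E[Z|\mathcal T]$, a form of the relative age of [10]. If $K$ packets are visible, then $\mathbb E[Z|\mathcal T]=\sum_{i=1}^{A_K}(1-\lambda)^i$. Otherwise $Z$ is known.

Following the usual occupation-measure formulation [1], [9], we take a variable $y(\mathcal T,\omega,s)\ge0$ for each $\mathcal T\in\mathbb S_N$, each $\omega$, and each rate that obeys (R1) and (R2):
$$\begin{aligned}
\min_y\quad&A(y)=\frac1\lambda+\sum D(\mathcal T,s)\,y(\mathcal T,\omega,s)\\
\text{s.t.}\quad&P(y)=\sum P_{\omega,s}\,y(\mathcal T,\omega,s)\le P_c,\\
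&\sum_{s'}y(\mathcal T',\omega',s')=\alpha_{\omega'}\sum\tilde p(\mathcal T'|\mathcal T,s)\,y(\mathcal T,\omega,s)\quad\text{for all }\mathcal T',\omega',\\
&\sum y(\mathcal T,\omega,s)=1.
\end{aligned}\tag{10}$$
A point $y$ defines a stationary policy. The policy lowers the state to $\tilde{\mathcal T}$ and draws $s$ with probability proportional to $y(\tilde{\mathcal T},\omega,s)$. Where this is undefined, it sends $\min\{q,S\}$ packets.

**Theorem 1:** The function $A^*$ is finite and convex on $(P_0,\infty)$. Fix $P_c>P_0$, and let $-\beta^*$ be the left derivative of $A^*$ at $P_c$. For every integer $N>\beta^*P_{\max}/\lambda$, the value of (10) is
$$A^*(P_c)=g(\beta^*)-\beta^*P_c,$$
and each solution of (10) defines an optimal policy. With $\varepsilon=\min\{P_c-P_0,P_{\max}\}$,
$$\beta^*\le\frac{14S^2P_{\max}}{\lambda(1-\lambda)\varepsilon^2}.\tag{11}$$
If $W\ge2$, then $\beta^*\to\infty$ as $P_c\downarrow P_0$.

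*Proof:* See Appendix C. ∎

The set $\mathbb S_N$ has at most $\min\{(2N+2)^{K+1},2^{2N+1}\}$ elements. For a fixed finite depth, the size of the LP is therefore polynomial in $W$, $1/\lambda$, $1/(1-\lambda)$ and $P_{\max}/\varepsilon$. One need not know $\beta^*$ in advance.

**Algorithm 1:** Solve (10) for $N=1,2,4,\dots$. Stop when it is feasible and the optimal multiplier found for its power constraint is below $\lambda N/P_{\max}$.

Appendix C shows that the output is exactly optimal, and that the algorithm stops no later than the first $N>\beta^*P_{\max}/\lambda$.

### B. Optimality of Semi-Threshold Policies

We first give a one-sided, quantitative form of [1, Theorem 6]. For a policy $F$, let
$$\delta_M(F)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Pr\{A_r[i]\ge M,\ q[i]\ge1,\ s[i]=0\}.$$
Markov's inequality gives $\delta_M(F)\le A_F/M$.

**Lemma 4:** For every policy $F$ and every $M\ge1$, some stationary semi-threshold policy of order at most $M$ has AoI at most $A_F$ and power at most $P_F+P_{1,1}\delta_M(F)$.

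*Proof:* Run $F$ on a virtual queue with the same arrivals and channel. In each slot, the real system sends those packets sent by $F$ that it has not already delivered. If there are none, but its own buffer is nonempty and its own AoI is at least $M$, it sends one packet.

The real system is never behind the virtual one. It therefore sees everything that $F$ needs, and its AoI is never larger. It uses more power only in slots counted by $\delta_M(F)$, and then by at most $P_{1,1}$.

By Lemma 2, the time-averaged laws of the real $(\mathcal T,c,s)$ are tight and $A_r$ is uniformly integrable. A subsequential limit $y$ thus satisfies the balance equations and both performance bounds. Use the conditional law of $s$ under $y$ as a stationary policy, sending $\min\{q,1\}$ packets where it is undefined. This policy is semi-threshold of order at most $M$ and leaves $y$ invariant. From any state, a long enough run without arrivals followed by an arrival produces a renewal. Hence $y$ is its unique steady-state law. ∎

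The next theorem is our main result.

**Theorem 2:** Let $P_c>P_0$, let $K\in\{S,\dots,\infty\}$, and let $\beta^*$ be as in Theorem 1.

*Case 1:* If $\beta^*\kappa_1\le1$, a stationary semi-threshold policy attains $A^*(P_c)$. The least order $M^*$ of such a policy satisfies
$$(1-\lambda)(P_{1,1}-\bar P_1)\,\beta^*-\frac1{1-\lambda}\ \le\ M^*\ \le\ \frac{2P_{\max}}{\lambda}\,\beta^*+1,\tag{12}$$
where the upper bound is asserted for $\beta^*\kappa_1<1$.

*Case 2:* If $\beta^*\kappa_1>1$, no semi-threshold policy is optimal. Put
$$\rho=(1-\lambda)\sum_{\omega:\ \beta^*\kappa_\omega>1}\alpha_\omega .$$
There are constants $C_1,C_2>0$, independent of $M$, such that for all large $M$,
$$C_1\rho^M\le A^*_M(P_c)-A^*(P_c)\le C_2M^{S-2}\rho^M.\tag{13}$$

*Proof:* See Appendix D. ∎

**Corollary 1:** A semi-threshold policy is optimal for every budget $P_c>P_0$ if and only if $S=1$ or
$$P_{1,1}\le(1-\lambda)\bar P_1+\lambda(\bar P_2-\bar P_1).$$
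Otherwise there is a finite $P^\dagger>P_0$ such that a semi-threshold policy is optimal exactly when $P_c>P^\dagger$.

*Proof:* The condition says that $\kappa_1\le0$, which gives Case 1 for all budgets. If $\kappa_1>0$, convexity of the power in $s$ forces $W\ge2$, so $\beta^*\to\infty$ as $P_c\downarrow P_0$. As a function of $P_c$, the slope $\beta^*$ is nonincreasing and left-continuous. It vanishes for $P_c>\lambda\bar P_1$, where every packet can be sent on arrival. Hence Case 2 holds exactly on an interval $(P_0,P^\dagger]$. ∎

### C. The Effect of the Observation Depth

Write $A^*_{(K)}$ for the optimal tradeoff at depth $K$. For $K\ge\max\{S,2N\}$, problem (10) is the same as for $K=\infty$. By Theorem 1, each fixed budget $P_c>P_0$ therefore has a finite depth that is as good as seeing the whole buffer. In general, no finite depth works for all budgets.

**Theorem 3:** For every $S\ge1$, $\lambda\in(0,1)$ and $\Gamma>1$, there is a two-state channel such that every finite $K\ge S$ satisfies
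$$\liminf_{\varepsilon\downarrow0}\frac{A^*_{(K)}(P_0+\varepsilon)}{A^*_{(\infty)}(P_0+\varepsilon)}\ge\Gamma .$$

*Proof:* See Appendix E. ∎

## V. A Numerical Example

Let $S\ge2$, and take the Shannon-type costs $P_{\omega,s}=(2^s-1)P_{\omega,1}$. Then $\kappa_1=P_{1,1}-(1+\lambda)\bar P_1$. Semi-threshold policies thus fail to be optimal at low budgets exactly when the worst channel costs more than $1+\lambda$ times the average.

For instance, take $S=W=2$, $\alpha_1=\alpha_2=1/2$, $P_{1,1}=10$, $P_{2,1}=1$ and $\lambda=0.4$. Equations (3) and (9) give $P_0=0.4$, $\kappa_1=2.3$ and $\kappa_2=-4$. For every budget in $(0.4,P^\dagger]$, Theorem 2 gives
$$A^*_M(P_c)-A^*(P_c)=\Theta(0.3^M).$$

To see why, consider a lone packet of gap $1$ that has become very old. Sending it in the bad channel costs $10$. Sending it one slot later, together with any new arrival, adds only $0.6\times5.5+0.4\times11=7.7$ to the expected power. This delay adds one unit of age, however large the AoI already is.

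## VI. Conclusions

For the lossless FCFS model without outage, we have determined when a semi-threshold policy is optimal and at what exponential rate the loss decays when none is. A finite LP gives the exact optimum in both cases.

Three questions remain open. For $S\ge3$, the two sides of (13) differ by a polynomial factor. At $\beta^*\kappa_1=1$, we prove that the order is finite but give no explicit upper bound. For $K=\infty$, our LP has size exponential in $N$.

## Appendix A: The Proof of Lemma 1

Fix $\gamma\in(0,1)$. Suppose that rate $s$ is used in state $\mathcal T$ in slot $0$. Let $G(\mathcal T,s)$ be the least expected value of
$$\sum_{i\ge1}\gamma^{i-1}\big(A_r[i]+\beta P_{c[i],s[i]}\big),$$
and let $G_0$ be this value when slot $0$ is a renewal. The costs are nonnegative and the action sets are finite. Hence $G$ satisfies the discounted optimality equation and is attained by a stationary policy [8, Ch. 4].

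We compare systems with the same arrivals and channel. A system that has always sent at least as many packets as another sees everything the other sees, and so can simulate it.

*The optimality equation.* A system that starts from a renewal can draw fictitious old packets with the law of those left by $(\mathcal T,s)$. It can then run the optimal policy for $(\mathcal T,s)$ while transmitting only the real packets. This shows that $G(\mathcal T,s)\ge G_0$.

Conversely, start from $(\mathcal T,s)$ and send one packet whenever possible. After $A_r$ slots without an arrival, not necessarily consecutive, the next arrival produces a renewal. Its time $\tau$ has $\mathbb E\tau^2=O(A_r^2)$, and the cost up to $\tau$ is at most $\tau(A_r+\tau+\beta P_{\max})$. Hence
$$0\le G(\mathcal T,s)-G_0\le CA_r^2$$
uniformly in $\gamma$. Sending each packet on arrival gives $(1-\gamma)G_0\le1/\lambda+\beta P_{\max}$.

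Choose a sequence $\gamma\uparrow1$ along which $(1-\gamma)G_0$ converges to some $g(\beta)$ and $G-G_0$ converges pointwise to some $H$. Each state has finitely many successors, so the discounted equation passes to the limit and gives (4). The upper Abel mean of a nonnegative sequence is at most its upper Cesàro mean. This gives $g(\beta)\le A_F+\beta P_F$.

In the three comparisons, the *leader* is the system that sends more in slot $0$, and the *follower* is the other.

*Proof of (5).* The follower sends $s$ packets and then acts optimally. The leader sends $t$ packets and afterwards sends each remaining packet when the follower does. From slot $1$ on, its power and AoI are never larger. In slot $1$ its AoI is smaller by $A_s-A_t$.

*Proof of (6).* Number the packets from the head of the queue. Let $b(k)$ be the birth slot of packet $k$, with $b(0)=-A_r$. Let $m\ge S$ be the index of the last packet born by slot $1$.

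The follower idles in slot $0$ and then acts optimally. Let $k(i)$ be the number of packets it has sent by the end of slot $i$. The leader keeps its own total at
$$k'(i)=\max\{k(i),\min\{k(i)+S,m\}\}.$$
Then $k'(0)=S$. The right side is nondecreasing and 1-Lipschitz in $k(i)$, so from slot $1$ on the leader's rate is at most the follower's. In slot $i\ge1$ the leader needs to know $m$ only through $\min\{m,k'(i-1)+S\}$. It observes this quantity because $K\ge S$, so its policy is admissible.

In slot $i+1$ the leader's AoI is smaller by $b(k'(i))-b(k(i))\ge0$. While $k(i)<m$, this gain is at least
$$\max\big\{1,\ b(\min\{k(i+1),m\})-b(k(i))\big\}.$$
Put $L=b(m)-b(0)\le A_r+1$. The gains for $i=0,\dots,L-1$ sum to at least $L$. Indeed, if $k(L-1)<m$, each of them is at least $1$, and otherwise the second terms telescope to $L$.

With probability $\lambda$ a packet arrives in slot $1$, and then $L=A_r+1$. Therefore
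$$G(\mathcal T,0)-G(\mathcal T,S)\ge\gamma^{A_r}\lambda(A_r+1).$$
Letting $\gamma\uparrow1$ gives (6).

*Proof of (7).* The leader sends the packet and then acts optimally. Let $\tau\ge1$ be its first idle slot. In each slot before $\tau$, it sends a packet born in that slot.

The follower sends one packet in each of the slots $1,\dots,\tau$. The two systems then agree, and the follower copies the leader. This is admissible even if $K=1$. Indeed, after sending in slots $1,\dots,i-1$, the follower sees whether a packet was born in slot $i-1$, so it can tell whether $\tau\ge i$.

The follower's total extra AoI is $A_r+\tau-1$, and $\mathbb E[\tau-1]\le\lambda/(1-\lambda)$. Its extra power is $P_{c[\tau],1}$. Since $\tau=1$ when slot $1$ has no arrival, this has mean at most $(1-\lambda)\bar P_1+\lambda P_{1,1}$. Discounting only reduces these nonnegative terms, which proves (7). ∎

## Appendix B: The Proof of Lemma 3

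Let $x=(x_1,\dots,x_j)$ be a vector of $j<S$ gaps. Write $|x|$ for its sum and $\sigma^sx$ for the vector without its first $s$ entries. Let $U(x,Z)$ be the value of $H$ when the packets left after the decision are known to have gaps $x$ and the newest generated packet has age $Z$. By (4), this is well defined. Put $u(x,Z)=U(x,Z)-U(\emptyset,Z)$.

Split (4) according to whether a packet arrives, and subtract the equation for $\emptyset$. This gives
$$u(x,Z)=|x|+\lambda\big(J(x,Z)-J(\emptyset,Z)\big)+(1-\lambda)\sum_\omega\alpha_\omega\min_{0\le s\le j}\{\beta P_{\omega,s}+u(\sigma^sx,Z+1)\}.\tag{14}$$
Here $J(x,Z)$ is the channel average of $\min_s\{\beta P_{\omega,s}+H(\mathcal T,s)\}$ in the state with gaps $(x,Z+1)$ whose newest packet has age $0$.

*Part 1.* Let $Z\ge N$. Minimizing rates obey (R2), so $J(x,Z)=\beta\bar P_{j+1}$. On the finite set of suffixes of $x$, equation (14) then obtains $u(\cdot,Z)$ from $u(\cdot,Z+1)$ by a map that does not depend on $Z$. This map contracts the maximum norm by the factor $1-\lambda$. Since $u(\cdot,Z)=O(Z^2)$, iteration shows that $u(\cdot,Z)$ equals the fixed point $u(\cdot)$ for every $Z\ge N$. The regrets are therefore independent of $Z\ge N$.

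Define
$$\Phi(z)=1+\lambda\beta(\bar P_2-\bar P_1)+(1-\lambda)\sum_\omega\alpha_\omega\min\{\beta P_{\omega,1},z\}.$$
This is a nondecreasing contraction, and its fixed point is $d=u((1))$. The function $z-\Phi(z)$ is strictly increasing and equals $\beta\kappa_\omega-1$ at $z=\beta P_{\omega,1}$. Hence
$$\operatorname{sign}(\beta P_{\omega,1}-d)=\operatorname{sign}(\beta\kappa_\omega-1).\tag{15}$$

For nonempty $x$, put $\Delta=u(x)-u(\sigma x)$, and compare the minima in (14) for $x$ and for $\sigma x$.

- If rate $0$ is minimizing for $x$, use rate $0$ for $\sigma x$. The minima differ by at least $\Delta$.
- If a rate $s\ge1$ is minimizing for $x$, use rate $s-1$ for $\sigma x$. The minima differ by at least $\beta(P_{\omega,s}-P_{\omega,s-1})\ge\beta P_{\omega,1}$.

Also $x_1\ge1$ and $\bar P_{j+1}-\bar P_j\ge\bar P_2-\bar P_1$. It follows that $\Delta\ge\Phi(\Delta)$, and so $\Delta\ge d$. Thus
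$$r(\mathcal T,\omega,0)-r(\mathcal T,\omega,1)=\Delta-\beta P_{\omega,1}\ge d-\beta P_{\omega,1}.$$
Together with (15), this proves part 1.

*Part 2.* Rate $s\in\{0,1\}$ with the single gap $Z+1$ leaves the same buffer and AoI as rate $s+1$ with the gaps $(1,Z+1)$. By convexity,
$$J((1),Z)-J(\emptyset,Z)\le\beta(\bar P_2-\bar P_1)\quad\text{for all }Z\ge0.$$
So (14) gives $u((1),Z)\le\Phi(u((1),Z+1))$. Backward induction from $Z=N$ yields $u((1),Z)\le d$ for all $Z$. Sending the packet therefore has regret at least $\beta P_{\omega,1}-d$. By (15), this is positive whenever $\beta\kappa_\omega>1$. ∎

## Appendix C: The Proof of Theorem 1

*The finite model.* Let $Y_N$ be the polytope defined by (10) without the power constraint. By (O1) and (O2), a renewal can be reached from every state of the finite model under every stationary policy. Each such policy therefore has a unique steady-state law, and $Y_N$ is the set of these laws.

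Run the policy of $y\in Y_N$ on the real system and on the finite model with the same randomness. They agree until a state is first lowered. Lowering preserves the gaps of the waiting packets and shortens only the gap of the next arrival. By (O1), that arrival produces a renewal in both systems. Thus both use the same rates and have the same values of $A_s-Z$.

By (1), $A_r[n+1]=(A_{s[n]}[n]-Z[n])+Z[n]+1$. The real policy therefore has AoI $A(y)$ and power $P(y)$. Its renewals have finite mean spacing, so every triple $(\mathcal T,\omega,s)$ that it can reach has positive frequency.

Let $\beta<\lambda N/P_{\max}$. The policy that always takes the largest rate of zero regret obeys (R1) and (R2). Its decisions are unaffected by lowering, by Lemma 3. (For $S=1$, only empty states are lowered.) Lemma 1 and (8) now give
$$g(\beta)=\min_F\{A_F+\beta P_F\}=\min_{y\in Y_N}\{A(y)+\beta P(y)\}.\tag{16}$$
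Hence $g$ is concave, with finitely many linear pieces on each bounded interval. By (8), the policy of a minimizing $y$ takes only decisions of zero regret.

*A strictly feasible policy.* We use Kingman's bound [11]: a random walk whose i.i.d. increments have mean $-\mu<0$ and variance $v$ has expected supremum at most $v/(2\mu)$.

Let $t=\varepsilon/(2P_{\max})$. In each slot, offer rate $1$ with probability $t$, and otherwise offer a rate drawn from a minimizer of (3). Send as many of the offered packets as are available. The power is at most $P_0+\varepsilon/2$. The mean offered rate exceeds $\lambda$ by at least $t(1-\lambda)$, so
$$\mathbb E q[n]\le1+\frac{S^2}{2t(1-\lambda)}.$$

The AoI is the age of the $(q+1)$th newest packet. It is at most $X_1+\dots+X_{q+1}$, where the backward interarrival times $X_i$ are i.i.d. geometric with mean $1/\lambda$. Therefore
$$A_r\le\frac{2(q+1)}\lambda+\sup_{k\ge0}\sum_{i=1}^k\Big(X_i-\frac2\lambda\Big).$$
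The supremum has mean at most $1/(2\lambda)$. The policy thus has AoI at most $A'=7S^2P_{\max}/(\lambda(1-\lambda)\varepsilon)$.

*Duality.* We now have $g(\beta)-\beta P_c\le A'-\beta\varepsilon/2$, while $g(0)\ge0$. The function $g(\beta)-\beta P_c$ therefore has a largest maximizer $\hat\beta$ on $[0,\infty)$, and $\hat\beta\le2A'/\varepsilon$.

Take $N>\hat\beta P_{\max}/\lambda$ and a small $\eta>0$. By (16), there are points of $Y_N$ with the following properties:

- a point $y^-$ that is minimizing for all $\beta\in[\hat\beta,\hat\beta+\eta]$ and has $P(y^-)<P_c$;
- if $\hat\beta>0$, a point $y^+$ that is minimizing for all $\beta\in[\hat\beta-\eta,\hat\beta]$ and has $P(y^+)\ge P_c$.

Let $p\in[P(y^-),P_c]$. If $\hat\beta>0$, a mixture of $y^-$ and $y^+$ has power $p$ and AoI $g(\hat\beta)-\hat\beta p$. If $\hat\beta=0$, the point $y^-$ has this AoI and power at most $p$. By Lemma 1, no policy with power at most $p$ does better.

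Thus (10) is exact, and $A^*(P_c)=\max_{\beta\ge0}\{g(\beta)-\beta P_c\}$, which is convex in $P_c$. The left derivative at $P_c$ is $-\hat\beta$. So $\beta^*=\hat\beta$, and (11) follows.

*Divergence of the slope.* Let $W\ge2$, and suppose that $\beta^*\le\beta_0$ for all $P_c>P_0$. Then the right derivative of $g$ at $\beta_0$ is at most $P_0$. For a fixed $N>\beta_0P_{\max}/\lambda$, some $y\in Y_N$ is therefore minimizing at $\beta_0$ and has $P(y)\le P_0$. Every policy with finite AoI uses power at least $P_0$. Hence the policy of $y$ remains optimal, with zero regret, for all $\beta\ge\beta_0$.

With positive frequency, this policy meets a lone packet of age $0$ with $A_r=N$ in channel $1$. It sends the packet, by (R2). Since $P_{1,1}>\bar P_1$, inequality (7) shows that this decision has positive regret for large $\beta$, a contradiction.

*Algorithm 1.* Suppose that (10) has an optimal multiplier $\beta<\lambda N/P_{\max}$. By LP duality and (16), its value is $g(\beta)-\beta P_c\le A^*(P_c)$, so its solution is optimal.

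If $N>\beta^*P_{\max}/\lambda$, the LP is feasible. Its concave dual function agrees with $g(\beta)-\beta P_c$ on $[0,\lambda N/P_{\max})$, and so decreases strictly after $\beta^*$. Every optimal multiplier is then at most $\beta^*$, and the algorithm stops. ∎

## Appendix D: The Proof of Theorem 2

Regrets are taken at the price $\beta^*$ unless stated otherwise. Put $N=\lfloor\beta^*P_{\max}/\lambda\rfloor+1$ and $\Omega=\{\omega:\beta^*\kappa_\omega>1\}$.

Let $F$ be a semi-threshold policy with $P_F\le P_c$. Theorem 1, Lemma 2 and (8) give
$$A_F-A^*(P_c)\ge A_F+\beta^*P_F-g(\beta^*)\ge\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,r(\mathcal T[i],c[i],s[i]).\tag{17}$$

*The lower bound in (12).* Let $F$ have order at most $M$. Consider the slots in which the channel is in state $1$ and a packet of gap $M+1$ arrives. They have frequency $\alpha_1\lambda^2(1-\lambda)^M$. By Lemma 2, the packet is alone and $A_r=M+1$, so it must be sent. By (7), the regret is at least
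$$(1-\lambda)(P_{1,1}-\bar P_1)\beta^*-M-\frac1{1-\lambda}.$$
If $F$ is optimal, (17) shows that this number is not positive.

*The upper bound in (12).* Let $\beta^*\kappa_1<1$. The optimal policy of Theorem 1 takes only decisions of zero regret. Suppose that it idles in a reachable state with $q\ge1$.

If $q\ge S$, then $A_r<N$ by (R1). If $q<S$, then $Z<N$ by Lemma 3, and $A_r-Z<N$ by (R2). In both cases $A_r\le2N-2$. After its unreachable states are redefined, the policy is semi-threshold of order at most $2N-1\le2\beta^*P_{\max}/\lambda+1$.

*The lower bound in (13).* Let $\beta^*\kappa_1>1$, so that $S\ge2$ and $\Omega\ne\emptyset$. Let $F$ be feasible and of order at most $M$. We may assume that $A_F\le A^*(P_c)+1$, since otherwise the loss exceeds $1$. Put
$$B=\lceil2A^*(P_c)+2\rceil,\qquad\ell=N+B.$$
By Markov's inequality, the lower time average of $\Pr\{q[n]\le B\}$ is at least $1/2$.

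Let $E_n$ be the event that both of the following hold:

- the arrival indicators in the window $n+1,\dots,n+\ell+M+2$ consist of $\ell$ zeros, two ones and $M$ zeros, in this order;
- the channel lies in $\Omega$ in slots $n+\ell+2,\dots,n+\ell+M+1$.

This event is independent of $q[n]$ and has probability $(1-\lambda)^\ell\lambda^2\rho^M$.

On $E_n\cap\{q[n]\le B\}$, some decision in the window has regret at least $\min\{r_0,r_1\}$. This is clear if (R1) or (R2) is violated there. Otherwise, (O1) and (O2) make slot $n+\ell+1$ a renewal. The next packet is then alone and has gap $1$. It must be sent by slot $n+\ell+M+1$, when the AoI would reach $M$. It is therefore sent in a channel of $\Omega$, and part 2 of Lemma 3 applies.

Each such window contains exactly two arrivals, which determine its position. Hence a slot lies in at most two such windows. By (17),
$$A_F-A^*(P_c)\ge\tfrac14\min\{r_0,r_1\}\,(1-\lambda)^\ell\lambda^2\rho^M.$$
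The constant does not depend on $M$ or $F$. In particular, no semi-threshold policy is optimal.

*The upper bound in (13), and the case $\beta^*\kappa_1=1$.* Let $\beta^*\kappa_1\ge1$, so that $\beta^*>0$ and $S\ge2$. We construct two stationary policies $F^-$ and $F^+$ of zero regret, with $P_{F^-}<P_c\le P_{F^+}$. For some $R>2N$, both will have the following property:

**(∗)** In reachable states with $1\le q<S$ and $Z\ge R$, the policy idles only in channels of $\Omega$.

Let $F^+$ be the policy of the point $y^+$ from Appendix C. It also has zero regret at the price $\beta^*-\eta$. By Lemma 3, it idles in these states only if $(\beta^*-\eta)\kappa_\omega\ge1$, which implies $\omega\in\Omega$.

To obtain $F^-$, take the policy of $y^-$ and switch to the largest rate of zero regret in all states with $q<S$ and $Z\ge R$. It still has zero regret, and Lemma 3 gives (∗). By (O1), the modified and unmodified systems meet again at the next arrival. Their rates can therefore differ only when $Z[n]\ge R$ or $Z[n-1]\ge R$. Hence
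$$P_{F^-}\le P(y^-)+2P_{\max}(1-\lambda)^R.$$
Fix $R>2N$ so large that the right side is below $P_c$.

We next bound $\delta_M(F^\pm)$ for $M\ge N+R+S$. Suppose that one of these policies idles in slot $n$ with $q\ge1$ and $A_r\ge M$. Then $q<S$ by (R1), and $Z>M-N$ by (R2). If $\Omega=\emptyset$, this contradicts (∗), so $\delta_M(F^\pm)=0$.

Otherwise, consider the $m=M-N-R$ slots ending with slot $n$. None of them has an arrival, and in each the buffer is nonempty and $Z\ge R>2N$. By Lemma 2, each has $q<S$. At least one packet remains after slot $n$, so at most $S-2$ packets are sent in these slots. By (∗), at most $S-2$ of them have a channel outside $\Omega$. Therefore
$$\delta_M(F^\pm)\le\bar\delta_M:=(1-\lambda)^m\binom m{S-2}\Big(\sum_{\omega\in\Omega}\alpha_\omega\Big)^{m-S+2}=O(M^{S-2}\rho^M).$$
Set $\bar\delta_M=0$ when $\Omega=\emptyset$.

For large $M$, an initial coin toss between $F^-$ and $F^+$ gives a policy $F$ with power exactly $P_c-P_{1,1}\bar\delta_M$ and with $\delta_M(F)\le\bar\delta_M$. It has zero regret, so its AoI is $A^*(P_c)+\beta^*P_{1,1}\bar\delta_M$. Lemma 4 turns it into a stationary semi-threshold policy of order at most $M$, with power at most $P_c$ and no larger AoI.

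This proves the upper bound in (13). If $\beta^*\kappa_1=1$, then $\Omega=\emptyset$ and the resulting policy is exactly optimal. ∎

## Appendix E: The Proof of Theorem 3

Take $W=2$, $\alpha_2=\alpha<\lambda$, $P_{1,s}=2s^2$ and $P_{2,s}=s^2$. Then
$$P_{\omega,s}\ge2s-\mathbf 1\{\omega=2,\ s\ge1\},\tag{18}$$
with equality for $s\le1$. It follows that $P_0=2\lambda-\alpha$. Call a slot *wasted* if its channel is in state $2$ and nothing is sent.

*Infinite depth.* We keep a backlog of logarithmic size, a familiar device in power-delay tradeoffs [12], [13]. Send one packet if $q>Q$, or if $q\ge1$ and the channel is in state $2$. Otherwise idle.

The backlog after transmission is a birth-death chain on $\{0,\dots,Q\}$. Its steady-state probability at $j$ is proportional to $\xi^j$, where
$$\xi=\frac{\lambda(1-\alpha)}{\alpha(1-\lambda)}>1.$$
Wasted slots have frequency at most $\xi^{-Q}$, so the power is at most $P_0+\xi^{-Q}$. After each slot the $(Q+1)$th newest packet has been delivered, so the AoI is at most $(Q+1)/\lambda$. Taking $Q=\lceil\ln(1/\varepsilon)/\ln\xi\rceil$ gives
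$$A^*_{(\infty)}(P_0+\varepsilon)\le\frac{\ln(1/\varepsilon)}{\lambda\ln\xi}+O(1).$$

*Finite depth.* Let $F$ have depth $K$, finite AoI and power at most $P_0+\varepsilon$. Work along a subsequence of horizons on which the throughput tends to $\lambda$. By (18), the expected fraction of wasted slots is at most $\varepsilon+o(1)$.

Given the observed history up to slot $n$, the buffer holds no unseen packet with probability at least $(1-\lambda)^{A_r[n]}$. In that case $q[n]\le K$. Independently, with probability $\theta=(\alpha(1-\lambda))^{K+1}$, the next $K+1$ slots have channel state $2$ and no arrival. If both events occur, one of these slots is wasted.

Each wasted slot is counted for at most $K+1$ values of $n$. Averaging over $n$ and applying Jensen's inequality gives
$$(K+1)\varepsilon\ge\theta(1-\lambda)^{A_F}.$$
Hence
$$A^*_{(K)}(P_0+\varepsilon)\ge\frac{\ln(1/\varepsilon)}{\ln(1/(1-\lambda))}-O(1).$$

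The lower limit of the ratio in the theorem is thus at least $\lambda\ln\xi/\ln(1/(1-\lambda))$. This does not depend on $K$, and it exceeds $\Gamma$ when $\alpha$ is small enough. ∎
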